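\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\Bet}{\operatorname{Beta}}

\begin{document}
\title{Multiple Stopping on the Last Success\\ with an Unknown Success Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A decision maker observes $N$ Bernoulli trials and may select $m$ successes as they occur.
A miss occurs if there is a last success and it is not selected.
For independent trials with known probabilities, the sharp bound of Matsui and Ano
on the optimal miss probability is $\exp\{-m/e+O(\log m)\}$.
We determine what replaces this bound when the trials have a common unknown success probability.
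As $m\to\infty$, uniformly in $N\ge m^2$, the minimax miss probability is
\[
 \exp\bigl\{-e^{1-e}m-\kappa m^{1/3}+O(\log m)\bigr\},
\]
where $\kappa\approx1.071$ is given explicitly by the first zero of the Airy function.
The same expansion holds for the worst exchangeable trials, for the Bayes risk under an explicit
Beta prior, and for the $m$-selection version of W\"astlund's last-arrival game.
A rule based on a one-line recursion attains the leading exponent.
We also find the exponent of the last-arrival game when more than $\nu m$ arrivals are guaranteed,
and show that for every fixed $m$ the Matsui--Ano bound fails under some Beta prior.
\end{abstract}

\medskip
\noindent{\itshape Keywords:} multiple stopping; last-success problem; last-arrival problem;
minimax; Airy function.

\smallskip
\noindent{\itshape 2020 Mathematics Subject Classification:} 60G40; 62L15; 62C20.

\section{Introduction}
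In the last-success problem, one tries to stop at the final success in a sequence of trials.
For independent trials with known probabilities, Bruss~\cite{bruss2000,bruss2003} found the optimal
rule and the lower bound $e^{-1}$ on the winning probability, valid when the odds sum to at least one.
Multiple selections go back to Gilbert and Mosteller~\cite{gm} in the secretary problem.
Ano, Kakinuma and Miyoshi~\cite{akm} obtained the optimal $m$-selection rule for general odds,
and Matsui and Ano~\cite{ma} found the sharp constant $p^{[m]}$ that takes the place of $e^{-1}$.

Ano~\cite{ano} recently derived $p^{[m]}$ from a Poisson embedding.
In Section~3.4 of the same paper he considers $m$ selections when the trials have a common unknown
success probability $p$ with a Beta prior. He shows that this problem need not be monotone,
and gives a backward induction for its value but no estimate of that value.
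This raises the question studied here.
\emph{What can $m$ selections guarantee when $p$ is unknown, and how many additional selections
compensate for not knowing it?}

The quantitative results known to us concern one selection.
Bruss and Louchard~\cite{bl} studied sequentially estimated odds.
Paindaveine~\cite{pain} proved that the plug-in rule has asymptotically minimax regret for $p$
bounded away from zero. He also showed that no rule approaches the known-$p$ value uniformly in $p$,
the obstruction being at $p\asymp1/N$.
The closest work is that of W\"astlund~\cite{was} on the last-arrival game, in which an adversary
chooses the number of independent uniform arrival times.
He showed that the value of this game is $0.3529\ldots$, slightly below $e^{-1}$.
Related one-selection models are treated by Bruss and Yor~\cite{by} and by Gnedin and Derbazi~\cite{gd}.

With one selection, then, ignorance of $p$ costs little.
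With many selections it changes the exponential rate at which the miss probability decays.
For known probabilities the rate is $e^{-1}\approx0.368$.
For unknown $p$ and $N\ge m^2$ trials, we prove that the minimax rate is $e^{1-e}\approx0.179$.
We also identify a correction of order $m^{1/3}$, which has no counterpart for known probabilities.
This determines the minimax miss probability up to a power of $m$
(Theorems~\ref{th:main} and~\ref{th:trials}).
In particular, to guarantee a miss probability at most $\varepsilon$ for all $N$ and $p$, one needs
asymptotically $e^{e-1}\log(1/\varepsilon)$ selections, against $e\log(1/\varepsilon)$ when $p$ is known.
The ratio is $e^{e-2}\approx2.05$.

The proofs compare all possible numbers of successes with a single pure birth process.
The correction of order $m^{1/3}$ then comes from a random walk above a barrier in a linear potential.
The same mechanism produces Airy terms for time-inhomogeneous Fisher--KPP equations and branching
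processes; see Nolen, Roquejoffre and Ryzhik~\cite{nrr}, Maillard and Zeitouni~\cite{mz}, and
Mallein~\cite{mal}. We take the idea of an Airy test function from that literature, and prove
the required estimates directly.

Section~\ref{sec:model} formulates the problem and states the main theorem.
Section~\ref{sec:rule} gives an explicit rule with a nonasymptotic guarantee, and
Section~\ref{sec:airy} proves matching bounds to second order.
Section~\ref{sec:appl} treats Beta priors, the case of a guaranteed number of arrivals,
and the case of a fixed number of selections.

\section{The Multiple-Selection Problem}\label{sec:model}
Let $I_1,\ldots,I_N$ be success indicators and $S_N=\sum_iI_i$.
A \emph{rule} is an adapted, possibly randomized, procedure that selects at most $m$ successes.
It \emph{misses} if $S_N\ge1$ and the last success is not selected. Thus
\[
 P(\mathrm{win})=1-P(S_N=0)-P(\mathrm{miss}),
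\]
and the middle term does not depend on the rule.
The letters $c$ and $K$ denote positive constants whose values may change.

\subsection{Known success probabilities}\label{sec:known}
We recall the following facts from \cite[Section~3.1.3]{ano}, where our $u^{[k]}$, $k\ge1$, is
$\min\{\Delta^{[k]},1\}$. Put
\[
 u^{[0]}\equiv1,\qquad u^{[k]}(t)=\min\Bigl\{1,\int_0^tu^{[k-1]}(s)\,ds\Bigr\},
\]
and let $C_k$ be the first time at which $u^{[k]}=1$.
Then $1=C_1<C_2<\cdots$, and $u^{[k]\prime}\ge u^{[k]}$ on $(0,C_k)$.
For a rate-one Poisson process on an interval of length $t$, the optimal probability of selecting
the last point with $k$ selections is
\[
 v^{[k]}(t)=\int_0^te^{-s}\{1-u^{[k]}(s)\}\,ds .
\]
For $t\ge C_k$ this equals $p^{[k]}=\sum_{j\le k}e^{-C_j}$.
Independent trials with known probabilities and $P(S_N=0)=e^{-t}$ have optimal winning probability
at least $v^{[m]}(t)$.
Their optimal miss probability is therefore at most $\int_0^te^{-s}u^{[m]}(s)\,ds\le1-p^{[m]}$.

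The next estimate is included only for comparison.
A closely related recursion is analyzed in much greater detail by Brunet and Derrida~\cite{bd}.

\begin{lemma}\label{lem:known}
As $m\to\infty$, $-\log(1-p^{[m]})=m/e+O(\log m)$.
\end{lemma}
\begin{proof}
The polynomials $f_k(t)=(t^k/k!)\{1-et/(k+1)\}$ satisfy $f_k=\int_0^tf_{k-1}$.
Also $f_k\le1$ on $[0,\infty)$, because $(k+1)^k\le e^kk!$.
Induction gives $f_k(t)\le u^{[k]}(t)\le t^k/k!$.
The upper bound yields $C_k\ge k/e$ and $p^{[m]}\to1$.
The lower bound yields $u^{[k]}(k/e)\ge ck^{-3/2}$, and $u^{[k]\prime}\ge u^{[k]}$ then gives
$C_k\le k/e+O(\log k)$. It remains to sum $1-p^{[m]}=\sum_{k>m}e^{-C_k}$.
\end{proof}

\subsection{Exchangeable trials and the last-arrival game}
It is convenient to number successes from zero.
If the trials are exchangeable and $S_N=n+1$, the successes occupy a uniformly chosen
$(n+1)$-subset of $\{1,\ldots,N\}$.
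Let $\ell_{n,N}$ be the miss probability of a given rule under this law.

In the \emph{arrival model}, $P_n$ denotes the law of the order statistics $T_0<\cdots<T_n$ of
$n+1$ independent uniform variables on $(0,1)$.
An arrival rule decides whether to select $T_k$ from $T_0,\ldots,T_k$ and independent randomization,
without knowing $n$, and it makes at most $m$ selections. Put
\[
 \ell_n:=P_n(T_n\text{ is not selected}),\qquad
 L^{[m]}:=\inf_{\text{rules}}\ \sup_{n\ge0}\ell_n .
\]
Thus $1-L^{[1]}$ is the value of W\"astlund's game.
The two models are linked as follows; compare the card game in \cite[Section~3]{was}.

\begin{lemma}\label{lem:transfer}
\textnormal{(a)} For every arrival rule there is a rule for $N$ trials with
$\ell_{n,N}=\ell_n$ for $0\le n<N$.

\textnormal{(b)} Let $0\le r<N$. For every rule for $N$ trials there is an arrival rule with
$\ell_n\le(1-r/N)^{-r-1}\ell_{n,N}$ for $0\le n\le r$.
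\end{lemma}
\begin{proof}
(a) Generate $N$ independent uniform variables and assign the $i$th smallest to trial $i$ as its time.
A uniformly chosen $(n+1)$-subset of these times, once ordered, has law $P_n$.
Apply the arrival rule to the times of the successes.

(b) For $k\le r$, present $T_k$ to the given rule as a success at trial
$d_k=\lceil(N-r)T_k\rceil+k$, the intervening trials being failures. Reject all later arrivals.
The $d_k$ increase strictly and lie in $\{1,\ldots,N\}$.
Under $P_n$, each value of $(d_0,\ldots,d_n)$ has probability at most
\[
 \frac{(n+1)!}{(N-r)^{n+1}}\le(1-r/N)^{-r-1}\binom N{n+1}^{-1}.\qedhere
\]
\end{proof}

Applying (b) to Bernoulli$(t/N)$ trials, and letting $N$, $r$ and $t$ tend to infinity in turn,
shows that the bound $1-p^{[m]}$ is sharp already for a common known success probability.

\subsection{The main theorem}
Let $-\zeta=-2.3381\ldots$ be the largest zero of the Airy function $\Ai$, and put
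\begin{equation}\label{constants}
 \Gamma:=e^{e-1}=5.5749\ldots,\qquad
 \kappa:=\frac{3\zeta}{2^{4/3}}\bigl(\Gamma^{-1/3}-\Gamma^{-1}\bigr),\qquad
 J_m:=\frac m\Gamma+\kappa m^{1/3}.
\end{equation}

\begin{theorem}\label{th:main}
As $m\to\infty$,
\[
 -\log L^{[m]}=J_m+O(\log m)=e^{1-e}m+\kappa m^{1/3}+O(\log m).
\]
\end{theorem}

The proof occupies Sections~\ref{sec:rule} and~\ref{sec:airy}.
Informally, the constant $\Gamma$ arises as follows.
Suppose that $b$ arrivals come at rate $eb$, and that afterwards the $k$th arrival comes at rate $ek$.
At every arrival, the likelihood ratio of the hypothesis ``this is the last one'' to this birth
process is roughly $e^{-b}$. A rule with a much smaller miss probability must therefore select them all.
Since $T_k\approx e^{-1}\{1+\log(k/b)\}$, about $e^{e-1}b$ arrivals come before time $1$.

\section{An Explicit Selection Rule}\label{sec:rule}
For an integer $b\ge1$, define
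\begin{equation}\label{X}
 X_0:=b,\qquad
 X_k:=\min\bigl\{b+k\log T_k,\ X_{k-1}+ek(T_k-T_{k-1})-1\bigr\},\quad k\ge1 .
\end{equation}
This is a recursion of the cumulative-sum type introduced by Page~\cite{page}.

\begin{theorem}\label{th:rule}
Let $m\ge12$ and $b=\lfloor e^{1-e}m\rfloor-1$. Select $T_k$ if and only if $X_k\ge0$.
Then at most $m$ selections are made, and $\ell_n\le(b+1)e^{-b}$ for every $n\ge0$.
\end{theorem}

We prove the two assertions in separate lemmas.

\subsection{The miss probability}
\begin{lemma}\label{lem:size}
For all $b\ge1$ and $n\ge0$, $P_n(X_n<0)\le(b+1)e^{-b}$.
\end{lemma}
\begin{proof}
Unrolling \eqref{X} gives $X_n=b-\log\max_{0\le j\le n}H_j$, where
\[
 H_j:=T_j^{-j}\prod_{i=j+1}^n\exp\{1-ei(T_i-T_{i-1})\}.
\]
Given $T_j,\ldots,T_n$, the variable $T_{j-1}$ has density $js^{j-1}/T_j^j$ on $(0,T_j)$. Hence
\[
 E_n\Bigl[\frac{H_{j-1}}{H_j}\Bigm|T_j,\ldots,T_n\Bigr]
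 =\int_0^{T_j}ej\,e^{-ej(T_j-s)}\,ds\le1 .
\]
So $H_n,H_{n-1},\ldots,H_0$ is a nonnegative supermartingale.
Moreover $H_n\le1/U$, where $U=T_n^{n+1}$ is uniform on $(0,1)$.
The maximal inequality, applied conditionally on $T_n$, gives
$P_n(X_n<0)\le E[\min\{1,e^{-b}/U\}]=(b+1)e^{-b}$.
\end{proof}

\subsection{The number of selections}
For $0\le u\le1$, put
\[
 G(u):=\exp\{e(1-e^{-u})\},\qquad g(u):=\int_0^1G'(su)\,ds,
\]
so that $G(u)=1+ug(u)$, $g(0)=e$ and $g(1)=\Gamma-1$.
With $y=e^{1-u}$ we have $G'=yG$ and $G''=y(y-1)e^{e-y}$.
The latter is positive for $u<1$, and its maximum, attained at $y=(3+\sqrt5)/2$, is less than $4.7$.
Since $g'(u)=\int_0^1sG''(su)\,ds$ and $uy\le1$, we obtain
\begin{equation}\label{gfacts}
 c\le g'(u)\le2.35,\qquad G(u)/u\text{ is nonincreasing on }(0,1].
\end{equation}

\begin{lemma}\label{lem:count}
Let $b\ge1$ and let $0<T_0<\cdots<T_n\le1$ be arbitrary.

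\textnormal{(a)} For every integer $r\ge b$,
\[
 \#\{r\le k\le n:X_k\ge0\}\le r\{G(b/r)-1\}+\Gamma .
\]

\textnormal{(b)} Suppose that $n\ge b$ and $X_n\ge0$, and put $R=\#\{b\le k\le n:X_k<0\}$.
Then, for an absolute constant $c>0$,
\[
 n+1-R\le\Gamma(b+1)-c\min\{b,R\}.
\]
\end{lemma}
\begin{proof}
Let $A=\{r\le k\le n:X_k\ge0\}$, with $r=b$ in part (b). We may assume that $A$ is nonempty.

\medskip\noindent\textit{Step 1. A potential.}
For $k\in A$, put
\[
 u_k:=b/k,\qquad z_k:=e(1-T_k)+X_k/k,\qquad \Phi_k:=(k+1)(e^{z_k}-1).
\]
By \eqref{X}, $T_k\ge e^{-u_k}\ge e^{-1}$ and $0\le z_k\le e(1-T_k)+u_k+\log T_k$.
The last expression decreases in $T_k$ on $[e^{-1},1]$. Therefore
\begin{equation}\label{cap}
 e^{z_k}\le G(u_k),\qquad 0\le\Phi_k\le(b+u_k)g(u_k).
\end{equation}

Let $j<k$ be consecutive elements of $A$, and put $d=1-j/k$.
By \eqref{X}, $X_k\le X_j+ek(T_k-T_j)-(k-j)$. Since $X_j\ge0$, this gives $z_k\le z_j-d$. Define
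\[
 \eta(d):=\frac{e^{-d}-1+d}{d}=\int_0^1(1-e^{-ds})\,ds\le\min\{1-e^{-d},\,d/2,\,e^{-1}\}.
\]
Then $(k+1)e^{-d}-(j+1)=(k-j)\eta(d)-(1-e^{-d})\le(k-j-1)\eta(d)$. Consequently
\begin{align}
 \Phi_j-\Phi_k&\ge k-j-e^{z_j}\{(k+1)e^{-d}-(j+1)\}\notag\\
 &\ge1+(k-j-1)\{1-G(u_j)\eta(d)\}.\label{drop}
\end{align}
Call the pair $(j,k)$ \emph{long} if $G(u_j)\eta(d)>0.98$.

\medskip\noindent\textit{Step 2. No long pair.}
Let $k_0=\min A$, and let $R'$ be the number of indices between $k_0$ and $\max A$ that are not in $A$.
Summing \eqref{drop} and using \eqref{cap}, we get
\begin{equation}\label{nolong}
 |A|\le1+(b+u_{k_0})g(u_{k_0})-R'/50 .
\end{equation}
Since $u_{k_0}\le b/r$, this is at most $r\{G(b/r)-1\}+G(b/r)$, which proves (a).
In (b) we have $n+1-R=b+|A|$ and $R=R'+k_0-b$. By \eqref{gfacts},
\[
 (b+u_{k_0})g(u_{k_0})\le(b+1)(\Gamma-1)-cb(1-u_{k_0}).
\]
Since $b(1-u_{k_0})\ge\frac12\min\{b,k_0-b\}$, part (b) follows from \eqref{nolong}.

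\medskip\noindent\textit{Step 3. At least one long pair.}
Let $(j,k)$ be the last long pair, and note that $u_k=(1-d)u_j$. We claim that
\begin{equation}\label{long}
 u_k<2/3,\qquad 1/u_j+g(u_k)\le5.51 .
\end{equation}
The bounds on $\eta$ give $G(u_j)>0.98e$ and $d>1.96/G(u_j)$.
As $G(5/12)<2.53$, we have $u_j>5/12$.
If $u_j\le1/2$, then $G(u_j)<2.92$, so $d>2/3$ and $u_k<1/6$. By \eqref{gfacts},
\[
 1/u_j+g(u_k)\le2.4+e+2.35/6<5.51 .
\]
If $u_j>1/2$, then $d>1.96/\Gamma>1/3$, so $u_k<2u_j/3$ and
$1/u_j+g(u_k)\le1/u_j+e+1.57u_j$.
This convex function of $u_j$ is less than $5.51$ at both $1/2$ and $1$. This proves \eqref{long}.

At most $j+1-r$ elements of $A$ precede $k$. By \eqref{drop}, at most $\Phi_k$ elements follow it.
Using $j=b/u_j$, \eqref{cap} and \eqref{long}, we obtain
\[
 |A|+r\le b\{1/u_j+g(u_k)\}+2+u_kg(u_k)\le5.51(b+1)\le(\Gamma-0.06)(b+1).
\]
This proves (b). It also proves (a), because $rG(b/r)\ge\Gamma b$ by \eqref{gfacts}.
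\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rule}]
By Lemma~\ref{lem:count}(a) with $r=b$, the number of selections is at most
$b+b(\Gamma-1)+\Gamma=\Gamma(b+1)\le m$. Lemma~\ref{lem:size} bounds $\ell_n$.
\end{proof}

\begin{remark}
Substituting an estimated intensity into the Poisson rule does not give exponential decay.
With $q$ selections left, that rule selects $T_k$ when $(k+1)(1-T_k)/T_k\le C_q$.
Hence its miss probability for a single arrival is $\ell_0=1/(1+C_m)\sim e/m$.
\end{remark}

\section{The Airy Correction}\label{sec:airy}
\subsection{A change of measure}
Given rates $\lambda_0,\lambda_1,\ldots>0$, put $T_{-1}=0$ and
\[
 \xi_i:=\lambda_i(T_i-T_{i-1})-1,\qquad W_k:=\xi_0+\cdots+\xi_k .
\]
Let $Q$ be the law of the infinite sequence $(T_i)$ under which the $\xi_i+1$ are independent
standard exponential variables.
Let $\F_k$ be generated by $T_0,\ldots,T_k$ and the randomization of the rule.
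On $\F_k$, the density of $P_k$ with respect to $Q$ is
\begin{equation}\label{Z}
 Z_k:=w_ke^{W_k}\mathbf 1_{\{T_k\le1\}},\qquad w_k:=(k+1)!\prod_{i=0}^k\frac e{\lambda_i}.
\end{equation}
Consider any arrival rule, extended so as to reject all arrivals after time $1$.
Fix $r\ge0$ and let $\tau$ be the first index $k\ge r$ that is not selected.
Then $\tau$ is a stopping time, $\tau\le r+m$, and
\begin{equation}\label{firstreject}
 \sum_{k=r}^{r+m}\ell_k\ge\sum_{k=r}^{r+m}P_k(\tau=k)=E_Q[Z_\tau].
\end{equation}

For the rest of this section we take $\lambda_i=e\max\{i,b\}$.
Then $w_k=(k+1)!/b^{k+1}$ for $k<b$, and $w_k=(k+1)b!/b^{b+1}$ for $k\ge b$. Hence
\begin{equation}\label{w}
 w_k\ge e^{-b}\quad(k\ge0),\qquad w_k\le(k+1)e^{1-b}\quad(k\ge b).
\end{equation}
Put $\sigma_k:=(2/k)^{1/3}$ and $\mu_k:=\zeta\sigma_k^2/2$.
For $k\ge b$, define a barrier and the rescaled distance from it by
\[
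 et_k:=1-\frac1b+\sum_{i=b}^{k-1}\frac{1+\mu_i}{i+1},\qquad
 \widetilde Y_k:=ek(T_k-t_k).
\]
Then
\begin{equation}\label{Ytilde}
 \widetilde Y_b=W_b+2,\qquad
 \widetilde Y_{k+1}=\widetilde Y_k+\widetilde Y_k/k-\mu_k+\xi_{k+1}.
\end{equation}
Suppose that $b=J_m+O(\log m)$ and $n=m+O(m^{1/3})$. Comparing sums with integrals gives
\begin{align}
 en(1-t_n)&=n\log\frac{\Gamma b}n-\frac{3\zeta}{2^{4/3}}\,n\,(b^{-2/3}-n^{-2/3})+O(1)\notag\\
 &=\Gamma(b-J_m)-(n-m)+O(1).\label{endtime}
\end{align}
This identity is the source of the constant $\kappa$.

\subsection{Test functions}
Let $\xi+1$ be a standard exponential variable. Define
\[
 D_k(x):=\begin{cases}x/k-\mu_k,&x\ge0,\\ 1/10,&x<0,\end{cases}\qquad
 (\K_kh)(x):=e^{-D_k(x)}E\bigl[h(x+D_k(x)+\xi)\bigr].
\]

\begin{lemma}\label{lem:airy}
There are a constant $K$ and functions $h_k^\pm:\mathbb R\to[0,1]$ such that the following hold
for all large $k$.

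\textnormal{(a)} $\K_kh_{k+1}^+\le e^{K/k}h_k^+$ and $h_k^+\ge k^{-1/3}/K$ on $\mathbb R$.

\textnormal{(b)} $\K_kh_{k+1}^-\ge e^{-K/k}h_k^-$ on $\mathbb R$. Moreover,
$h_k^-\ge k^{-1/3}/K$ on $[1,2]$, and $h_k^-=0$ outside $[0,Kk^{1/3}(\log k)^{2/3}]$.
\end{lemma}
\begin{proof}
\textit{Step 1. An expansion.}
Let $\varphi(y)=\Ai(y-\zeta)$. Then $\varphi''=(y-\zeta)\varphi$, $\varphi(0)=0$, $\varphi'(0)>0$,
and $0<\varphi<0.6$ on $(0,\infty)$.
For $\theta\in\mathbb R$ and $a\in\{0,32\}$, put
\[
 \psi_k(y):=\varphi(y)+\theta\sigma_k(1-e^{-y}),\qquad H_k(x):=\psi_k(\sigma_k(x+a)).
\]
Take $k$ so large that $|\theta|\sigma_k\le1$.
On $[-1,\infty)$, the function $\psi_k$ is bounded, its first three derivatives are $O(e^{-y})$,
and $\psi_{k+1}-\psi_k=O(1/k)$, all with absolute constants.

Let $x\ge0$ and $y=\sigma_k(x+a)$.
Then $x+D_k(x)+\xi\ge-2$ and
\[
 \sigma_{k+1}(x+a+D_k(x))=y+O((1+y)/k).
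\]
Since $E\xi=0$, $E\xi^2=1$ and $\sigma_k^3=2/k$, Taylor's formula gives, uniformly in $x\ge0$,
\[
 E[H_{k+1}(x+D_k(x)+\xi)]=\psi_k(y)+\tfrac12\sigma_k^2\psi_k''(y)+O(1/k).
\]
Now $\frac12\sigma_k^2(y-\zeta)=D_k(x)+a/k$, and
\[
 \psi_k''(y)=(y-\zeta)\psi_k(y)-\theta\sigma_k\rho(y),\qquad
 \rho(y):=e^{-y}+(y-\zeta)(1-e^{-y}).
\]
Hence, with a constant $K_0$ that does not depend on $\theta$,
\begin{equation}\label{taylor}
 \Bigl|E[H_{k+1}(x+D_k(x)+\xi)]-(1+D_k(x))H_k(x)+\frac{\theta\rho(y)}k\Bigr|\le\frac{K_0}k .
\end{equation}
We have $\rho(0)=1$ and $\rho(y)\to\infty$ as $y\to\infty$.
Thus $\rho\ge1/2$ on $[0,\infty)\setminus I$ for some compact interval $I\subset(0,\infty)$.
On $I$, the function $\rho$ is bounded, and $\psi_k$ is bounded away from zero for large $k$.

\medskip\noindent\textit{Step 2. The upper function.}
Take $\theta=2K_0$, $a=32$ and $h_k^+(x)=H_k(\max\{x,-2\})$.
The bound $h_k^+\ge c\sigma_k$ comes from the first term of $\psi_k$ when its argument is at most
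one, and from the second term otherwise.
For $x\ge0$, applying \eqref{taylor} separately on $I$ and off $I$ gives
\[
 E[h_{k+1}^+(x+D_k(x)+\xi)]\le(1+D_k(x)+K/k)h_k^+(x)\le e^{D_k(x)+K/k}h_k^+(x).
\]
For $x<0$ we have $\max\{x+D_k(x)+\xi,-2\}\le1+\xi$.
Since $\psi_k(y)=\psi_k'(0)y+O(y^2)$ for $y\ge0$, it follows that, uniformly in $x<0$,
\[
 E[h_{k+1}^+(x+D_k(x)+\xi)]\le(33+o(1))\varphi'(0)\sigma_k,\qquad
 h_k^+(x)\ge(30+o(1))\varphi'(0)\sigma_k .
\]
As $33/30<e^{1/10}$, this proves (a).

\medskip\noindent\textit{Step 3. The lower function.}
Take $\theta=-2K_0$, $a=0$ and $h_k^-(x)=\max\{H_k(x),0\}\mathbf 1_{\{x\ge0\}}$.
For large $k$, $\psi_k'\ge c$ on a fixed neighborhood of zero.
Thus $h_k^-\ge c\sigma_k$ on $[1,2]$, and $h_k^-\ge H_k$ on $[-2,\infty)$.
The bound $\Ai(z)\le\exp(-\frac23z^{3/2})$ for $z\ge0$ gives the assertion about the support.
Where $h_k^-(x)>0$, \eqref{taylor} yields
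\[
 E[h_{k+1}^-(x+D_k(x)+\xi)]\ge(1+D_k(x)-K/k)h_k^-(x).
\]
On that set $D_k(x)^2=o(1/k)$ uniformly, so the factor is at least $e^{D_k(x)-2K/k}$.
Where $h_k^-(x)=0$ there is nothing to prove.
\end{proof}

\subsection{The upper bound}
\begin{proposition}\label{prop:upper}
$L^{[m]}\le m^Ke^{-J_m}$ for all large $m$.
\end{proposition}
\begin{proof}
Take $b=\lfloor J_m-\log m\rfloor$. Define $X$ by \eqref{X}, and put
\[
 Y_b:=W_b+2,\qquad Y_{k+1}:=Y_k+D_k(Y_k)+\xi_{k+1}.
\]
Reject $T_k$ if $X_k<0$, or if $b\le k\le2m$ and $Y_k<0$. Select it otherwise.

\medskip\noindent\textit{Step 1. The miss probability.}
Let $M_k=e^{W_k-Y_k}h_k^+(Y_k)$. Then $M_b\le1$, and Lemma~\ref{lem:airy}(a) gives
$E_Q[M_{k+1}\mid\F_k]\le e^{K/k}M_k$.
Hence $E_Q[M_n]=O(1)$ for $b\le n\le2m$. For these $n$, \eqref{Z} and \eqref{w} give
\[
 P_n(Y_n<0)\le w_nE_Q[e^{W_n-Y_n}]\le Kn^{1/3}w_nE_Q[M_n]=O(m^{4/3}e^{-b}).
\]
Together with Lemma~\ref{lem:size}, this shows that $\sup_n\ell_n=O(m^{4/3}e^{-b})$.
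It remains to prove that at most $m$ selections are made on every path.

\medskip\noindent\textit{Step 2. Location of an extra selection.}
Suppose that an $(m+1)$th selection is made at index $n$. Then $n\ge m$ and $X_n\ge0$.
With $R$ as in Lemma~\ref{lem:count}(b),
\[
 m+1\le n+1-R\le\Gamma(b+1)-c\min\{b,R\}.
\]
Since $\Gamma b=m+O(m^{1/3})$, we obtain $R=O(m^{1/3})$ and then $n=m+O(m^{1/3})$.
In particular $n\le2m$, so $Y_n\ge0$.
The set $B=\{b\le k<n:Y_k<0\}$ consists of rejected indices, and hence $|B|\le n-m=O(m^{1/3})$.

\medskip\noindent\textit{Step 3. A contradiction.}
Compare the recursion for $Y$ with \eqref{Ytilde}.
The ratio $(Y_k-\widetilde Y_k)/k$ is zero at $k=b$. From $k$ to $k+1$ it increases by
$(0.1+\mu_k+|Y_k|/k)/(k+1)$ if $k\in B$, and it is unchanged otherwise.
Since $T_n\le1$, \eqref{endtime} gives
\begin{equation}\label{budget}
 0\le Y_n\le\Gamma(b-J_m)-(n-m)+O(1)
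 +\frac nb\sum_{k\in B}\Bigl(\frac1{10}+\mu_k+\frac{|Y_k|}k\Bigr).
\end{equation}
The sequence $Y$ decreases by at most $2$ in a step. Therefore
\begin{equation}\label{depth}
 |Y_k|\le\max\{-Y_b,0\}+2|B|,\qquad k\in B .
\end{equation}
We have $Y_b=b(eT_b-1)+1\ge-b$, so \eqref{budget} and \eqref{depth} first give $Y_n=O(m^{1/3})$.

Next, $Y_{k+1}-Y_k\ge\xi_{k+1}-\mu_k$ and $X_{k+1}-X_k\le\xi_{k+1}$ for $k\ge b$,
while $X_b\le b\log(eT_b)$. Thus
\[
 b\{eT_b-1-\log(eT_b)\}\le Y_b-X_b\le Y_n-X_n+\sum_{k=b}^{n-1}\mu_k=O(m^{1/3}).
\]
It follows that $eT_b=1+o(1)$ and $Y_b=o(m)$.
By \eqref{depth}, $|Y_k|/k=o(1)$ uniformly on $B$.
The last term of \eqref{budget} is therefore $(\Gamma/10+o(1))|B|$, which is at most $n-m$.
So \eqref{budget} yields $0\le-\Gamma\log m+O(1)$.
All the estimates are uniform over paths, and this is a contradiction for large $m$.
\end{proof}

\subsection{The lower bound}
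We use two standard random-walk estimates.

\begin{lemma}\label{lem:walk}
Let $\Sigma_j$ be the sum of $j$ independent copies of $\xi$. For $0\le x\le s/2-1$ and $0\le y\le s$,
\begin{align*}
 P\Bigl(\min_{j\le s}\Sigma_j\ge-x-1,\ \Sigma_s\le-x\Bigr)&\ge e^{-1}s^{-3/2}e^{-(x+1)^2/s},\\
 P\Bigl(\max_{j\le s}\Sigma_j>y\Bigr)&\le e^{-y^2/(4s)}.
\end{align*}
\end{lemma}
\begin{proof}
For $0\le z\le s/2$, the density of $\Sigma_s$ at $-z$ is
\[
 \frac{s^se^{-s}}{s!}\Bigl(1-\frac zs\Bigr)^{s-1}e^z\ge e^{-1}s^{-1/2}e^{-z^2/s}.
\]
If $\Sigma_s\le0$, shift the increments cyclically so that they start just after a minimum of the walk.
The new walk attains its minimum at time $s$.
By symmetry, the first probability is at least $s^{-1}P(-x-1\le\Sigma_s\le-x)$.
The second bound follows from Doob's inequality and $E[e^{\theta\xi}]\le e^{\theta^2}$ for
$0\le\theta\le1/2$, with $\theta=y/(2s)$.
\end{proof}

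\begin{proposition}\label{prop:lower}
For all large $m$, every arrival rule satisfies $\sum_{n=0}^m\ell_n\ge m^{-K}e^{-J_m}$.
\end{proposition}
\begin{proof}
Take $b=\lceil J_m+K_2\log m\rceil$, where $K_2\ge1$ is fixed in Step~1. Define
\[
 U_m:=Z_m,\qquad U_k:=\min\{Z_k,E_Q[U_{k+1}\mid\F_k]\},\quad k<m .
\]
Then $U$ is a $Q$-submartingale dominated by $Z$.
By \eqref{firstreject} with $r=0$, $\sum_{n\le m}\ell_n\ge E_Q[U_0]$.
Backward induction also gives
\begin{equation}\label{snell}
 U_j\ge E_Q[\min\{Z_j,\ldots,Z_{k-1},U_k\}\mid\F_j],\qquad j<k\le m .
\end{equation}
With $K$ from Lemma~\ref{lem:airy}, put
\[
 x_m:=Km^{1/3}(\log m)^{2/3},\qquad s:=\lfloor m^{2/3}(\log m)^{1/3}\rfloor,\qquad l:=m-s .
\]
Both $x_m^2/s$ and $sx_m/m$ are of order $\log m$, and $x_m=o(s)$.
For $b\le k\le l$, let $M_k=e^{W_k-\widetilde Y_k}h_k^-(\widetilde Y_k)$.
This vanishes unless $0\le\widetilde Y_k\le x_m$.

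\medskip\noindent\textit{Step 1. The last $s$ arrivals.}
Condition on $\F_l$, and suppose that $x:=\widetilde Y_l\in[0,x_m]$.
Put $\Sigma_j=W_{l+j}-W_l$.
By Lemma~\ref{lem:walk}, for a sufficiently large constant $K_1$ the event
\[
 \{-x-1\le\Sigma_j\le K_1x_m\text{ for all }j\le s,\quad\Sigma_s\le-x\}
\]
has conditional probability at least $m^{-O(1)}$.
Let $\overline Y=\max_{l\le k\le m}\widetilde Y_k\ge0$.
By \eqref{Ytilde},
\[
 \widetilde Y_{l+j}\le x+\Sigma_j+(s/l)\overline Y,\qquad 0\le j\le s .
\]
On the event above, this gives first $\overline Y\le2(1+K_1)x_m$, and then
$\widetilde Y_m\le(s/l)\overline Y\le K_2\log m$, for a constant $K_2$ that does not depend on $b$.
By \eqref{endtime} and the choice of $b$, $em(1-t_m)\ge K_2\log m$.
Hence $T_m\le1$ on this event, and \eqref{w} gives $Z_k\ge e^{-b+W_l-x-1}$ for $l\le k\le m$.
By \eqref{snell}, $U_l\ge m^{-K_3}e^{-b}M_l$ for some constant $K_3>0$.

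\medskip\noindent\textit{Step 2. The middle range.}
Let $b\le k\le l$ and $M_k>0$. Then
\[
 T_k\le t_l+\frac{x_m}{eb}\le t_m-\frac s{em}+\frac{x_m}{eb}\le1 .
\]
Hence $Z_k\ge e^{-b+W_k}\ge e^{-b}M_k$, and the resulting inequality is trivial when $M_k=0$.
By \eqref{Ytilde} and Lemma~\ref{lem:airy}(b), $E_Q[M_{k+1}\mid\F_k]\ge e^{-K/k}M_k$ for $k<l$.
Backward induction from $l$ now gives
\[
 U_b\ge m^{-K_3}\exp\Bigl\{-K\sum_{k=b}^{l-1}\frac1k\Bigr\}e^{-b}M_b\ge cm^{-K_3}e^{-b}M_b .
\]

\medskip\noindent\textit{Step 3. The first arrivals.}
By Lemma~\ref{lem:walk}, the event $\{\min_{k\le b}W_k\ge-1,\ W_b\le0\}$ has $Q$-probability at
least $cm^{-3/2}$.
On this event $T_b\le(b+1)/(eb)\le1$, so $Z_k\ge e^{-b-1}$ for $k\le b$.
Also $\widetilde Y_b\in[1,2]$, so $M_b=e^{-2}h_b^-(\widetilde Y_b)\ge cm^{-1/3}$.
By \eqref{snell} and Step~2, $E_Q[U_0]\ge m^{-O(1)}e^{-b}$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
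Combine Propositions~\ref{prop:upper} and~\ref{prop:lower}, using
$\sup_n\ell_n\ge(m+1)^{-1}\sum_{n\le m}\ell_n$.
\end{proof}

\section{Applications: Bayesian and Minimax Last-Success Problems}\label{sec:appl}
\subsection{An unknown success probability}
Let $P^p$ be the law of $N$ independent Bernoulli$(p)$ trials, and let $\Pi$ be a prior on $[0,1]$.
Taking infima over $m$-selection rules that do not depend on $p$, define
\[
 L_N^{[m]}(\Pi):=\inf\int P^p(\mathrm{miss})\,\Pi(dp),\quad
 L_N^{[m]}:=\inf\sup_pP^p(\mathrm{miss}),\quad
 \bar L_N^{[m]}:=\inf\max_{n<N}\ell_{n,N}.
\]
The last quantity is the minimax risk over all exchangeable laws.
For a Beta prior, the backward induction of \cite[Section~3.4]{ano} computes
$1-P(S_N=0)-L_N^{[m]}(\Pi)$.
Lemma~\ref{lem:transfer}(a) shows that, for all $N$ and $\Pi$,
\begin{equation}\label{chain}
 L_N^{[m]}(\Pi)\le L_N^{[m]}\le\bar L_N^{[m]}\le L^{[m]}.
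\end{equation}

\begin{theorem}\label{th:trials}
As $m\to\infty$, uniformly in $N\ge m^2$, each of
\[
 L_N^{[m]}(\Bet(1,N/m)),\qquad L_N^{[m]},\qquad \bar L_N^{[m]}
\]
equals $\exp\{-e^{1-e}m-\kappa m^{1/3}+O(\log m)\}$.
For fixed $\alpha,\beta>0$, the same holds for $L_N^{[m]}(\Bet(\alpha,\beta))$ with $O(\log N)$
in place of $O(\log m)$.
\end{theorem}
\begin{proof}
The upper bounds follow from \eqref{chain} and Proposition~\ref{prop:upper}.
For $r=m\ge2$ and $N\ge m^2$, the factor in Lemma~\ref{lem:transfer}(b) is at most $8$.
Proposition~\ref{prop:lower} therefore gives, for every prior,
\[
 L_N^{[m]}(\Pi)\ge\tfrac18m^{-K}e^{-J_m}\min_{1\le s\le m+1}P(S_N=s).
\]
For $\Pi=\Bet(1,\beta)$ with $\beta=N/m$, and for $s\le m+1$,
\[
 P(S_N=s)=\frac\beta{N+\beta}\prod_{i=0}^{s-1}\frac{N-i}{N+\beta-1-i}
 \ge\frac{(1+2/m)^{-m-1}}{m+1}\ge\frac cm .
\]
With \eqref{chain}, this proves the first assertion.
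For fixed $\alpha$ and $\beta$, Stirling's formula gives
$P(S_N=s)\ge c(s+1)^{\alpha-1}(N-s+1)^{\beta-1}N^{1-\alpha-\beta}$, which proves the second.
\end{proof}

In particular, the uniform prior is least favorable up to a power of $m$ whenever $N\ge m^2$ and $N$
is bounded by a fixed power of $m$.

\subsection{A guaranteed number of arrivals}
Proposition~\ref{prop:lower} uses only sequences with at most $m+1$ arrivals.
The loss in the exponent is not confined to such sequences.
For $\nu>0$, let
\[
 L_\nu^{[m]}:=\inf_{\text{rules}}\ \sup_{n\ge\lfloor\nu m\rfloor}\ell_n
\]
be the minimax risk in the arrival model when more than $\nu m$ arrivals are guaranteed.

\begin{theorem}\label{th:nu}
For fixed $\nu>0$, $-m^{-1}\log L_\nu^{[m]}\to\gamma(\nu)$ as $m\to\infty$, where
\[
 \gamma(\nu)=\begin{cases}
 e^{1-e}(1+\nu),&\nu\le1/(\Gamma-1),\\[4pt]
 -\nu\log\bigl\{1-e^{-1}\log(1+1/\nu)\bigr\},&\nu\ge1/(\Gamma-1).
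 \end{cases}
\]
Moreover, $\gamma(\nu)<e^{-1}$ for every $\nu$, and $\gamma(\nu)\to e^{-1}$ as $\nu\to\infty$.
\end{theorem}
\begin{proof}
Put $r=\lfloor\nu m\rfloor$. For $\gamma>0$, let $a=\max\{\gamma,\nu\}$ and
$\Psi(\gamma)=aG(\gamma/a)-\nu$.
The function $\Psi$ is continuous and strictly increasing, and $\Psi(\gamma(\nu))=1$.
Since $\Psi(\gamma)\ge\gamma g(\gamma/a)>e\gamma$, we have $\gamma(\nu)<e^{-1}$.
The limit as $\nu\to\infty$ is immediate from the formula.

Let $0<\gamma<\gamma(\nu)$ and $b=\lfloor\gamma m\rfloor$. Select $T_k$ when $k\ge r$ and $X_k\ge0$.
Applying Lemma~\ref{lem:count}(a) from the index $\max\{r,b\}$ shows that the number of selections is
at most $\Psi(\gamma)m+O(1)$. This is at most $m$ for large $m$.
Lemma~\ref{lem:size} then gives $L_\nu^{[m]}\le(b+1)e^{-b}$.

Now let $\gamma(\nu)<\gamma<1$ and $j=\lfloor am\rfloor$, so that $r\le j\le r+m$.
In \eqref{Z}, take $\lambda_i=je^{\gamma/a}$ for $i\le j$ and $\lambda_i=ei$ for $i>j$.
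For $k\ge j$,
\[
 w_k\ge w_j\ge e^{-(j+1)\gamma/a}\ge e^{-\gamma m-1}.
\]
If $r\le k<j$, then $a=\gamma$, and \eqref{w} with $b=j$ gives the same lower bound.
Under $Q$, the variance of $T_{r+m}$ is $O(1/m)$, and its mean tends to
\[
 e^{-\gamma/a}+e^{-1}\log\{(1+\nu)/a\}.
\]
This limit is less than one because $\Psi(\gamma)>1$.
By the inequalities of Chebyshev and Kolmogorov, the event
$\{T_{r+m}\le1,\ \min_{k\le r+m}W_k\ge-m^{2/3}\}$ has $Q$-probability tending to one.
Hence \eqref{firstreject} gives $(m+1)L_\nu^{[m]}\ge e^{-\gamma m-o(m)}$.
Letting $\gamma$ tend to $\gamma(\nu)$ from each side completes the proof.
\end{proof}

\subsection{A fixed number of selections}
Lemma~\ref{lem:known} and Theorem~\ref{th:trials} show that the Matsui--Ano bound fails in the
Bayesian model when $m$ is large. In fact it fails for every $m$.
For $m=1$, the last inequality below is W\"astlund's \cite[Proposition~3.6]{was}.

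\begin{proposition}\label{prop:fixed}
Fix $m\ge1$. For all sufficiently large $\alpha$,
\[
 \liminf_{N\to\infty}L_N^{[m]}(\Bet(\alpha,N))>1-p^{[m]}.
\]
In particular, $L^{[m]}>1-p^{[m]}$.
\end{proposition}
\begin{proof}
In this proof, constants may depend on $m$ but not on $\alpha$.

\medskip\noindent\textit{Step 1. A birth process.}
Consider a Poisson process on $[0,1]$ whose intensity has the gamma distribution with shape $\alpha$
and scale one, where $\alpha\log2>C_m+2$.
After $k$ arrivals, the conditional intensity at time $t$ is $(\alpha+k)/(1+t)$.
On the clock $\log(1+t)$, this is a birth process with rate $\lambda=\alpha+k$, run for time $\log2$.
Let $x$ be $\lambda$ times the remaining time on this clock.
From the state $(\lambda,x)$, there is no further arrival with probability $e^{-x}$.
Otherwise the next arrival leads to $(\lambda+1,y+y/\lambda)$, where $y$ has the subprobability
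density $e^{-(x-y)}$ on $(0,x)$.

\medskip\noindent\textit{Step 2. Comparison with the Poisson values.}
Put $V^{[0]}=0$ and $V^{[q]}(x)=\max\{e^{-x}+v^{[q-1]}(x),v^{[q]}(x)\}$ for $1\le q\le m$.
By \cite[Section~3.1.3]{ano},
\[
 v^{[q]}(x)=\int_0^xe^{-(x-y)}V^{[q]}(y)\,dy,
\]
and for $q\ge1$ the first term attains the maximum exactly when $x\le C_q$.
Thus $V^{[q]}$ has derivative $-e^{-x}u^{[q-1]}(x)$ on $(0,C_q)$ and is constant afterwards.
To a waiting period that starts in the state $(\lambda,x)$ with $q$ selections left, assign the deficit
\[
 \delta:=\int_0^xe^{-(x-y)}\{V^{[q]}(y)-V^{[q]}(y+y/\lambda)\}\,dy\ge0 .
\]
Restricting the integral to $[1/4,1/2]$ shows that $\delta\ge c/\lambda$ when $q\ge1$ and
$1\le x\le2C_m+4$.
To a decision at an arrival, assign the deficit $V^{[q]}(x)-e^{-x}-v^{[q-1]}(x)$ for a selection,
and $V^{[q]}(x)-v^{[q]}(x)$ for a rejection.
These are nonnegative, and a selection with $x\ge C_m+1$ has deficit $e^{-C_q}-e^{-x}\ge c$.
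The number of arrivals is integrable, so telescoping gives, for every rule,
\[
 P(\mathrm{win})=p^{[m]}-E[\text{sum of all deficits}].
\]

\medskip\noindent\textit{Step 3. The total deficit.}
The variable $x$ decreases continuously between arrivals and jumps upward at arrivals.
Let $\lambda_*$ be the rate when $x$ first equals $C_m+2$. Then $E[\lambda_*]\le2\alpha$.
With conditional probability $1-e^{-1}$, the next arrival comes before $x$ reaches $C_m+1$,
and it then leads to a state with $C_m+1\le x\le2C_m+4$.
In that case, either a selection with $x\ge C_m+1$ has been made at or before this arrival,
or the following waiting period starts with $q=m$.
Either way the total deficit is at least $c/(\lambda_*+1)$.
By Jensen's inequality, $P(\mathrm{win})\le p^{[m]}-c/\alpha$.
There is no arrival with probability $2^{-\alpha}$, so
\[
 P(\mathrm{miss})\ge1-p^{[m]}+c/\alpha-2^{-\alpha}>1-p^{[m]}
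\]
for large $\alpha$.

Finally, under the prior $\Bet(\alpha,N)$, the law of $S_N$ converges to that of the number of
arrivals above.
Apply Lemma~\ref{lem:transfer}(b), and let first $N$ and then $r$ tend to infinity.
This proves the first assertion, and \eqref{chain} gives the second.
\end{proof}

\end{document}
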